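# A Sharp Latent-Dimension Threshold for Learning from Incomplete Data with Generic Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

MisGAN learns a data distribution from examples whose entries are missing completely at random. Its analysis shows that such examples reveal exactly the marginals on the observed coordinates, and suggests that a low-dimensional latent code helps to determine the rest. We find how large the latent dimension can be. Consider a family of masks that covers every coordinate but never reveals a complete example, and a generic smooth generator $G:\mathbb R^d\to\mathbb R^n$ with $d<n$. We give a combinatorial threshold $d^*$ that depends only on the masks. If $d<d^*$, then for every latent density the marginals determine the data distribution among all distributions, stably in total variation. If $d\ge d^*$, we construct a latent density, depending on $G$, and a second $d$-dimensional distribution that is far from the data distribution but has exactly the same marginals. For a fixed Gaussian latent density, the same threshold separates Lipschitz stability in total variation from its failure. When each example is a random $w\times w$ square of an $N\times N$ single-channel image, $d^*=w^2-(N+w)/(N-w+2)$.

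## 1 Introduction

A generative model can be trained without complete examples, by corrupting its samples in the same way as the training data (Bora et al., 2018). MisGAN (Li et al., 2019) applies this idea to missing data. A vector $x\in\mathbb R^n$ is drawn from a distribution $p$, and a mask $m\subseteq[n]$ is drawn independently. The entries outside $m$ are then replaced by a constant $\tau$, giving a vector $f_\tau(x,m)$.

Let $\mathcal S$ be the set of masks with positive probability, and let $\pi_m p$ be the marginal of $p$ on the coordinates in $m$. For a given mask distribution, Theorem 2 of Li et al. states that $p$ and $p'$ give the same law of $f_\tau(x,m)$ if and only if

$$\pi_m p=\pi_m p'\qquad\text{for all } m\in\mathcal S. \tag{1}$$

Their proof is for finite alphabets. It extends to real data because quantizing each coordinate commutes with filling by a constant. We call $p$ *uniquely recoverable* if no other distribution $p'$ satisfies (1).

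When no mask is complete, unique recovery needs some structure in $p$. Li et al. point to the low dimension of image manifolds and of latent codes, but do not say how low the dimension must be. The main result of this paper is a construction that gives the limit. For a generic generator whose latent dimension reaches a threshold $d^*(\mathcal S)$, we find a latent density for which unique recovery fails. A matching theorem shows that below the threshold it holds for every latent density.

The closest earlier work concerns recovery of the set on which the data lie. Pimentel-Alarcón et al. (2015) show that $n-d$ masks of size $d+1$ identify a generic $d$-dimensional subspace exactly when any $k$ of them cover at least $k+d$ coordinates. Ongie et al. (2021) treat algebraic varieties by lifting them to subspaces. For a bounded set of box-counting dimension $d$, Tachella et al. (2023) prove that almost every collection of $t$ linear operators with more than $d+n/t$ rows identifies the set, and that $n/t$ rows are necessary. Their two bounds differ by $d$, and the sufficient one does not apply to a prescribed family of masks. Recovery from marginals has also been studied for low-rank mixtures of products (Kargas et al., 2018; Vandermeulen, 2026), a different structural assumption.

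To our knowledge, no necessary and sufficient condition on the masks was known for distributions on generic nonlinear manifolds. Our sufficiency proof extends the dimension argument used in probabilistic embedding theorems (Barański et al., 2020). Necessity is the harder direction. A spurious point that fits every mask defeats recovery of a set. To defeat recovery of a distribution, spurious points must carry nonnegative weights that reproduce all the marginals at once.

## 2 Masks and generators

We assume throughout that $1\le d<n$, that $\bigcup\mathcal S=[n]$, and that $[n]\notin\mathcal S$.

**The threshold.** The *overlap* of a list of sets is

$$e(U_1,\dots,U_s)=\sum_{a=1}^s|U_a|-\Big|\bigcup_{a=1}^s U_a\Big|.$$

It counts the equations needed for partial vectors on $U_1,\dots,U_s$ to fit together. Define

$$d^*(\mathcal S)=\max_{\mathcal F\subseteq\mathcal S:\ \bigcup\mathcal F=[n]}\ \ \min_{\mathcal F_1,\dots,\mathcal F_s}\ \frac{e\big(\bigcup\mathcal F_1,\dots,\bigcup\mathcal F_s\big)}{s-1}, \tag{2}$$

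where the minimum is over partitions of $\mathcal F$ into $s\ge2$ nonempty blocks. The inner minimum is a known quantity. It is the multivariate mutual information (Chan et al., 2015) of the subvectors of a uniform bit string indexed by the masks in $\mathcal F$.

**Generic generators.** Let $\mathcal G=C^\infty(\mathbb R^d,\mathbb R^n)$, with the topology of locally uniform convergence of all derivatives. A generator $G\in\mathcal G$ and a latent probability density $\rho$ give the data distribution $G_\#\rho$. We call $G$ *regular* if it has two properties.

- **(R1)** Suppose $U_1,\dots,U_s\subseteq[n]$ satisfy $e(U_1,\dots,U_s)>d(s-1)$. Then almost no $z_1$ extends to a tuple of distinct points $z_1,\dots,z_s$ such that $G_j(z_a)=G_j(z_c)$ whenever $j\in U_a\cap U_c$.
- **(R2)** Every affine map $\mathbb R^d\to\mathbb R^n$ is a limit of translates $G(z_0+\cdot)$, in $C^1$ on compact sets.

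Regularity does not depend on the masks. It is generic in both the topological and the probabilistic sense. Let $\Gamma$ be the random generator whose coordinates are independent centered Gaussian processes with covariance $\exp(-|z-z'|^2/2)$.

**Proposition 1.** *The regular generators contain a dense $G_\delta$ subset of $\mathcal G$, and $\Gamma$ is regular almost surely.*

The proof is in Appendix A.

## 3 Theoretical results

We ask two questions about a regular generator: i) For which latent dimensions do the observed marginals determine the data distribution? ii) When they do not, how different can two distributions with the same marginals be?

The first theorem gives recovery below the threshold. The competing distribution is arbitrary and need not come from a generator. The proof is in Appendix A.

**Theorem 1.** *Let $G$ be regular and $d<d^*(\mathcal S)$. For every latent density $\rho$ and every distribution $p$ on $\mathbb R^n$,*

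$$\mathrm{TV}(p,G_\#\rho)\le\sum_{m\in\mathcal S}\mathrm{TV}(\pi_m p,\pi_m G_\#\rho).$$

*In particular, $G_\#\rho$ is uniquely recoverable.*

Our main theorem shows that this range of dimensions cannot be extended for any family of masks. The proof is in Appendix B.

**Theorem 2.** *Let $G$ be regular and $d\ge d^*(\mathcal S)$. For every $\varepsilon>0$ there are a latent density $\rho$ and a distribution $p$ on $\mathbb R^n$ with the following properties.*

1. *$\pi_m p=\pi_m G_\#\rho$ for all $m\in\mathcal S$.*
2. *There are compact sets $K_0,K_1$ at distance at least $1$ with $p(K_0)\ge1-\varepsilon$ and $G_\#\rho(K_1)\ge1-\varepsilon$.*
3. *$p$ is a countable mixture of distributions that have densities on smoothly embedded copies of $\mathbb R^d$.*

The two distributions are at least $1-2\varepsilon$ apart in both total variation and Wasserstein distance. Yet no learner can distinguish them, even with unlimited incomplete examples and their masks. By property 3, knowing that the data are $d$-dimensional does not help.

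The density in Theorem 2 depends on $G$. If the latent density is fixed in advance, the same threshold still governs stability. The proof is in Appendix C.

**Corollary 1.** *Let $G$ be regular and let $\gamma$ be an everywhere positive latent density, such as the standard Gaussian. There is a finite constant $C$ such that*

$$\mathrm{TV}(p,G_\#\gamma)\le C\sum_{m\in\mathcal S}\mathrm{TV}(\pi_m p,\pi_m G_\#\gamma)\qquad\text{for all distributions }p$$

*if and only if $d<d^*(\mathcal S)$.*

Theorem 2 is not a consequence of counting dimensions, as a linear example shows. Let $d\ge2$ and let $\mathcal S$ consist of all sets of size $d$. Partitions into single masks give $d^*\le d$. Let $T$ be a $d$-dimensional subspace whose projection on each mask is bijective. Every point of $\mathbb R^n$ then fits every projection of $T$.

Nevertheless, every distribution on $T$ with finite second moments is uniquely recoverable. The pairwise marginals force $\mathbb E\,\mathrm{dist}(x,T)^2=0$, and one mask then determines $x$. Theorem 2 shows that for regular generators with $d\ge d^*$, no such use of nonnegativity can work for all latent densities.

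## 4 Constructing indistinguishable distributions

This section outlines the proof of Theorem 2.

The uniform distributions on the even and odd vertices of a cube have the same proper marginals. This remains true if every vertex is replaced by the same small piece of a $d$-plane. By (R2), the image of $G$ contains close copies of the odd pieces. When $d\ge d^*$, we can bend the even pieces so that their projections lie exactly on the projections of these copies. Bending changes the densities slightly, which leaves a small error in the marginals.

To remove the error, we first transfer it from the curved pieces to parallel planes. We then show that consistent signed marginals on parallel planes have a signed extension on parallel planes, with mass larger by at most a constant factor. The positive part of the extension is added to $p$. The negative part is copied into the image of $G$ and added to the data distribution.

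This copying creates a new error, which can be made as small as we like. Repeating the correction gives a convergent series whose sum has no error.

## 5 Square observations

**Missing data distribution.** In the square observation model of Li et al., each example shows one $w\times w$ square of an $N\times N$ image with $c$ channels. Let $\mathcal S$ consist of all such squares inside the image. The threshold has a closed form, proved in Appendix D.

**Theorem 3.** *For $1\le w<N$,*

$$d^*(\mathcal S)=c\left(w^2-\frac{N+w}{N-w+2}\right).$$

**Results.** The table evaluates the formula for the square sizes that Li et al. use at their two highest missing rates.

| Image format | Observed square | Largest integer $d<d^*$ |
|---|---|---|
| MNIST, $28\times28$ | $9\times9$ | 79 |
| MNIST, $28\times28$ | $13\times13$ | 166 |
| CIFAR-10, $32\times32\times3$ | $10\times10$ | 294 |
| CIFAR-10, $32\times32\times3$ | $14\times14$ | 581 |
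| CelebA, $64\times64\times3$ | $20\times20$ | 1194 |
| CelebA, $64\times64\times3$ | $29\times29$ | 2515 |

MisGAN uses a latent code of dimension 128. This is above the threshold in the first row and below it in the others. The comparison concerns what that dimension can guarantee, and makes no claim about the intrinsic dimension of the datasets.

Two adjacent $9\times9$ squares share 72 pixels, so stitching adjacent pairs handles only $d\le71$. Using all overlaps together reaches 79. For the four disjoint quadrants that Li et al. give as an ill-posed example, (2) yields $d^*=0$.

## 6 Discussion and future work

For generic smooth generators on $\mathbb R^d$, recovery for all latent densities is possible exactly when $d<d^*(\mathcal S)$. The lower bound applies to every algorithm and every fill value.

The exact construction uses the unbounded latent space, since successive corrections may draw on different parts of it. Truncating $\rho$ gives a compactly supported latent density whose marginals match those of $p$ to any prescribed accuracy in total variation. We have not proved exact non-uniqueness for a compactly supported or Gaussian latent density. In the Gaussian case, Corollary 1 gives instability only. Finite-sample rates below the threshold also remain open.

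## References

R. J. Adler. *The Geometry of Random Fields*. Wiley, 1981.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

K. Barański, Y. Gutman, and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020. arXiv:1811.05959.

A. Bora, E. Price, and A. G. Dimakis. AmbientGAN: Generative models from lossy measurements. *ICLR*, 2018.

C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced, and T. Liu. Multivariate mutual information inspired by secret-key agreement. *Proceedings of the IEEE*, 2015.

N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin. The multistochastic Monge–Kantorovich problem. *J. Math. Anal. Appl.*, 506, 2022.

N. Kargas, N. D. Sidiropoulos, and X. Fu. Tensors, learning, and "Kolmogorov extension" for finite-alphabet random vectors. *IEEE Trans. Signal Processing*, 2018.

S. C.-X. Li, B. Jiang, and B. M. Marlin. MisGAN: Learning from incomplete data with generative adversarial networks. *ICLR*, 2019. arXiv:1902.09599.

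H. Narayanan. The principal lattice of partitions of a submodular function. *Linear Algebra Appl.*, 1991.

G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, and R. D. Nowak. Tensor methods for nonlinear matrix completion. *SIAM J. Math. Data Sci.*, 2021.

D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak. Deterministic conditions for subspace identifiability from incomplete sampling. *ISIT*, 2015. arXiv:1410.0633.

H. Reiter and J. D. Stegeman. *Classical Harmonic Analysis and Locally Compact Groups*. Oxford, 2000.

J. Tachella, D. Chen, and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 2023. arXiv:2203.12513.

R. A. Vandermeulen. The silhouette operator: Identifiability of low-rank measures from one-dimensional projections. arXiv:2610.09687, 2026.

## A Proof of Proposition 1 and Theorem 1

Write $B_k$ for the closed ball of radius $k$ about the origin of $\mathbb R^d$.

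**Proof of Proposition 1.** We begin with (R1), using Bulinskaya's covering argument (see Azaïs and Wschebor, 2009). Fix a list $U_1,\dots,U_s$ with overlap $e>d(s-1)$. Let $G=G_0+\lambda\Gamma$, where $G_0\in\mathcal G$ and $\lambda>0$.

Fix $z_1$. For $j\in\bigcup_a U_a$, let $a(j)$ be the first index whose set contains $j$. The differences $G_j(z_c)-G_j(z_{a(j)})$, for $c>a(j)$ and $j\in U_c$, form a vector $F(z_2,\dots,z_s)\in\mathbb R^e$. The Gaussian kernel is strictly positive definite. Hence the density of $F$ is uniformly bounded on any compact set of tuples for which $z_1,\dots,z_s$ are distinct.

Cover such a compact set by $O(r^{-d(s-1)})$ balls of radius $r$ centered in it. If $F$ is $M$-Lipschitz on the set and vanishes somewhere on it, then $|F|\le Mr$ at some center. This has probability $O(M^er^{e-d(s-1)})$, which tends to zero with $r$. Taking countable unions over $M$ and over compact sets, we find that $F$ almost surely has no zero at a tuple of distinct points.

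Let $E_k(G)$ be the set of $z_1$ that extend to a tuple as in (R1) lying in $B_k$, with mutual distances at least $1/k$. By compactness, $\{(G,z_1):z_1\in E_k(G)\}$ is closed. Fubini's theorem now shows that $E_k(G_0+\lambda\Gamma)$ is almost surely null.

Closedness also makes $G\mapsto\mathrm{Leb}(E_k(G))$ upper semicontinuous, so its zero set is a $G_\delta$. Letting $\lambda\to0$ shows that this set is dense. There are countably many lists and values of $k$, so both assertions hold for (R1).

For (R2), it suffices to treat each affine map $A$ with rational coefficients and each integer $k\ge1$. Let $O$ be the set of $G$ such that $\|G(z_0+\cdot)-A\|_{C^1(B_k)}<1/k$ for some $z_0$. This set is open. It is dense because any generator can be made to belong to $O$ by a change outside a given compact set.

The set $O$ is translation invariant. A stationary Gaussian field whose covariance tends to zero at infinity is ergodic (Adler, 1981), so $\Pr(\Gamma\in O)$ is $0$ or $1$. We can represent the field as

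$$\Gamma_j(z)=\exp(-|z|^2/2)\sum_{\alpha\in\mathbb N^d}\frac{g_{j\alpha}z^\alpha}{\sqrt{\alpha!}},$$

with independent standard Gaussians $g_{j\alpha}$ and almost sure convergence in $C^1(B_k)$. Polynomials are dense in $C^1(B_k)$, so $\Gamma$ has full support in that space. The probability is therefore $1$. ∎

**Proof of Theorem 1.** Let $\mathcal F$ attain the maximum in (2), and let $X\sim p$. For each $m\in\mathcal F$, couple $X_m$ maximally with a sample of $\pi_mG_\#\rho$, and draw a latent code conditionally on that sample. This gives variables $Z_m\sim\rho$ on a common probability space with

$$\Pr\big(G(Z_m)_m\ne X_m\big)=\mathrm{TV}(\pi_mp,\pi_mG_\#\rho).$$

Suppose that $G(Z_m)_m=X_m$ for every $m\in\mathcal F$. Partition $\mathcal F$ according to the value of $Z_m$. Let $z_1,\dots,z_s$ be the distinct values and $U_1,\dots,U_s$ the unions of the blocks. Then $G_j(z_a)=X_j$ for all $j\in U_a$.

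If $s\ge2$, then $e(U_1,\dots,U_s)\ge d^*(s-1)>d(s-1)$. So $z_1$ lies in one of finitely many null sets given by (R1). Each $Z_m$ has a density, so this has probability zero. If $s=1$, then $X=G(Z_m)$ for every $m\in\mathcal F$, because $\mathcal F$ covers $[n]$.

For any fixed $m_0\in\mathcal F$, a union bound thus gives $\Pr(X\ne G(Z_{m_0}))\le\sum_{m\in\mathcal F}\mathrm{TV}(\pi_mp,\pi_mG_\#\rho)$. Since $G(Z_{m_0})\sim G_\#\rho$, the theorem follows. ∎

## B Proof of Theorem 2

Fix a regular $G$ and assume $d\ge d^*$. We write $\|\cdot\|$ for the total variation norm of a signed measure, and identify an integrable function $f$ with the measure $f\,dz$. For a matrix $L$, the submatrix with rows in $U$ is $L_U$.

### B.1 Enlarging the masks

The first step uses a standard extremal partition (Narayanan, 1991).

**Proposition 2.** *There are sets $U_1,\dots,U_t\subset[n]$ with $d\le|U_a|<n$ such that every mask lies in some $U_a$ and*

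$$e(U_a:a\in I)\le d(|I|-1)\qquad\text{for all nonempty }I\subseteq[t]. \tag{3}$$

*Proof.* Among all partitions of $\mathcal S$, with block unions $U_a$, minimize $\sum_a(|U_a|-d)$. Among the minimizers, choose one with the most blocks. Merging the blocks in $I$ changes the sum by $d(|I|-1)-e(U_a:a\in I)$. This change is nonnegative, which gives (3).

Suppose some block covers $[n]$. Since $d\ge d^*$, it can be split into $s\ge2$ parts whose unions have overlap at most $d(s-1)$. The split adds blocks without increasing the sum, a contradiction.

Finally, enlarge each $U_a$ of size less than $d$ to size $d$. Appending a set of size $d$ to a list increases its overlap by at most $d$, so (3) still holds. ∎

Write $\pi_a=\pi_{U_a}$. It suffices to match these $t$ marginals. The next statement is a version, for sets of any size, of the independence lemma of Pimentel-Alarcón et al. (2015).

**Proposition 3.** *There is an $n\times d$ matrix $L$, any $d$ rows of which are independent, such that the linear map*

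$$\Lambda:\mathbb R^n\times(\mathbb R^d)^t\to\prod_a\mathbb R^{U_a},\qquad \Lambda(y,v_1,\dots,v_t)=\big((Lv_a-y)_{U_a}\big)_a$$

*is onto.*

*Proof.* Suppose $\Lambda$ is not onto. Then there are vectors $y_a\in\mathbb R^n$ supported on $U_a$, not all zero, with $\sum_ay_a=0$ and $L^\top y_a=0$. Choose them so that $I=\{a:y_a\ne0\}$ is minimal. Their span has dimension $|I|-1$. Otherwise there would be a relation $\sum_{a\in I}\lambda_ay_a=0$ with nonconstant coefficients, and the vectors $(\lambda_a-\lambda_{a_0})y_a$, for $a_0\in I$, would contradict minimality.

For fixed $I$, the tuples $(y_a)_{a\in I}$ with these supports and sum zero form a vector space of dimension $e(U_a:a\in I)$. By (3), the tuples of unit norm and rank $|I|-1$ form a manifold of dimension at most $d(|I|-1)-1$. For each of them, the matrices $L$ with all $L^\top y_a=0$ form a vector space of dimension $nd-d(|I|-1)$.

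The pairs consisting of such a tuple and such a matrix therefore form a manifold of dimension at most $nd-1$. Its projection to the space of matrices is null. Hence almost every $L$ has both required properties. ∎

Fix such an $L$.

### B.2 Signed extensions on parallel planes

For $|U|\ge d$, let $\mathcal A_U$ be the space of finite signed measures on $\mathbb R^U$ that are carried by countably many translates of the plane $L_U\mathbb R^d$ and have a density on each. It is an $\ell^1$ sum of $L^1$ spaces, and hence a Banach space. It is closed under translation and under taking positive and negative parts.

Since $L_{U_a}$ is injective, $\pi_a$ maps $\mathcal A_{[n]}$ into $\mathcal A_{U_a}$. Lifting one plane at a time shows that every element of $\mathcal A_{U_a}$ has a preimage of the same norm.

We need a form of the Glicksberg–Reiter averaging lemma (see Reiter and Stegeman, 2000).

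**Proposition 4.** *Let $J\subseteq U$ with $|J|\le d\le|U|$, and let $H=\{v\in\mathbb R^U:v_J=0\}$. For every $\alpha\in\mathcal A_U$ and $\eta>0$ there is a finitely supported probability measure $\omega$ on $H$ with*

$$\|\alpha*\omega\|\le\|\pi_J\alpha\|+\eta.$$

*Proof.* Let $V$ be the span of the measures $\beta-\beta*\delta_v$ with $\beta\in\mathcal A_U$ and $v\in H$. Convolving such a measure with $M^{-1}\sum_{i=0}^{M-1}\delta_{iv}$ leaves norm at most $2\|\beta\|/M$. Convolutions with probability measures commute and do not increase norms, so every element of $V$ can be made arbitrarily small in this way. It therefore suffices to prove $\mathrm{dist}(\alpha,V)\le\|\pi_J\alpha\|$.

By the Hahn–Banach theorem, this distance equals $\Phi(\alpha)$ for some functional $\Phi$ of norm at most $1$ that is invariant under translations by $H$. On the plane through the origin, $\Phi((L_U)_\#f)=\int Ff\,dz$ for some $F$ with $|F|\le1$. This $F$ is invariant under $\ker L_J$. Hence $F=F_0\circ L_J$ almost everywhere, for a Borel function $F_0$ with $|F_0|\le1$.

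Since $L_J$ is onto, every translate of $L_U\mathbb R^d$ is a translate by an element of $H$. Invariance then gives $\Phi(\alpha)=\int F_0\,d(\pi_J\alpha)\le\|\pi_J\alpha\|$. ∎

Call signed measures $\alpha_a$ on $\mathbb R^{U_a}$ *consistent* if $\alpha_a$ and $\alpha_c$ have the same marginal on $U_a\cap U_c$ for all $a,c$. This includes having the same total mass. The existence of a signed extension of consistent marginals is classical (see Gladkov et al., 2022). We need an extension that stays on parallel $d$-planes and has controlled norm.

**Proposition 5.** *There is a constant $C$, depending only on $t$, such that for all consistent $\alpha_a\in\mathcal A_{U_a}$ there is $\nu\in\mathcal A_{[n]}$ with $\pi_a\nu=\alpha_a$ for all $a$ and $\|\nu\|\le C\max_a\|\alpha_a\|$.*

*Proof.* Put $M=\max_a\|\alpha_a\|$, and assume $M>0$. We prove by induction on $a$ that there is a constant $C_a$ with the following property. For every $\eta>0$, some $\nu\in\mathcal A_{[n]}$ satisfies $\|\nu\|\le C_aM$ and $\|\pi_c\nu-\alpha_c\|\le\eta$ for all $c\le a$. For $a=0$, take $\nu=0$.

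Take such a $\nu$ for $a-1$, and let $\beta=\alpha_a-\pi_a\nu$. For $c<a$, consistency gives $\|\pi_{U_a\cap U_c}\beta\|\le\eta$, and (3) gives $|U_a\cap U_c|\le d$. By Proposition 4 there is a finitely supported probability measure $\omega_c$, on vectors supported in $U_a\setminus U_c$, with $\|\beta*\omega_c\|\le2\eta$. Lift $\beta$ to $\tilde\beta\in\mathcal A_{[n]}$ with the same norm, and set

$$\nu'=\nu+\tilde\beta*(\delta_0-\omega_1)*\cdots*(\delta_0-\omega_{a-1}).$$

For $c<a$ we have $\pi_c\omega_c=\delta_0$, so $\pi_c\nu'=\pi_c\nu$. Expanding the product gives $\|\pi_a\nu'-\alpha_a\|\le2^a\eta$. Also,

$$\|\nu'\|\le\big(C_{a-1}+2^{a-1}(1+C_{a-1})\big)M.$$

This bound does not depend on $\eta$, so the induction is complete.

Apply the case $a=t$ with $\eta=M/2$. The residuals $\alpha_a-\pi_a\nu$ are consistent and have norm at most $M/2$. Repeating on the residuals and summing gives an exact extension with $C=2C_t$. ∎

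### B.3 Bending the planes

For a small constant $\kappa>0$, let $\Xi$ be the set of smooth, compactly supported maps $\xi:\mathbb R^d\to\mathbb R^n$ with $\|\xi\|_{C^1}\le\kappa$.

**Proposition 6.** *If $\kappa$ is small enough, then to each $\boldsymbol\xi=(\xi_1,\dots,\xi_t)\in\Xi^t$ we can assign a smooth embedding $x:\mathbb R^d\to\mathbb R^n$ and diffeomorphisms $\phi_1,\dots,\phi_t$ of $\mathbb R^d$ such that*

$$x(u)_{U_a}=\big((L+\xi_a)(\phi_a(u))\big)_{U_a}\qquad\text{for all }u\text{ and }a. \tag{4}$$

*For $\boldsymbol\xi=0$ we have $x=L$ and $\phi_a=\mathrm{id}$. If $\boldsymbol\xi^i\to\boldsymbol\xi$ in $C^1$, then $x^i\to x$ uniformly and $(\phi_a^i)_\#f\to(\phi_a)_\#f$ in $L^1$ for every $f\in L^1$.*

*Proof.* Let $\Lambda^+$ be a linear right inverse of $\Lambda$. For each $u$, consider the equation

$$(y,v_1,\dots,v_t)=-\Lambda^+\big(\xi_a(u+v_a)_{U_a}\big)_a .$$

For small $\kappa$ the right side is a contraction with constant at most $1/2$, so there is a unique solution. By the implicit function theorem it is smooth in $u$, with derivative $O(\kappa)$. Put $x(u)=Lu+y(u)$ and $\phi_a(u)=u+v_a(u)$. For small $\kappa$, the map $x$ is an embedding and each $\phi_a$ is a diffeomorphism. Applying $\Lambda$ to the equation gives (4).

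If $\boldsymbol\xi^i\to\boldsymbol\xi$ in $C^1$, the fixed points converge uniformly. Differentiating the equation, and using the uniform continuity of $D\xi_a$, shows that their derivatives also converge uniformly. The change of variables formula gives the $L^1$ convergence for continuous, compactly supported $f$. Such functions are dense in $L^1$, and each $(\phi_a^i)_\#$ is an isometry, so the convergence holds for all $f$. ∎

Fix such a $\kappa$. We use two classes of measures, one for each distribution in Theorem 2.

A *piece* is specified by $b\in\mathbb R^n$, a tuple $\boldsymbol\xi\in\Xi^t$ and a nonnegative $f\in L^1$. Its measure is $(b+x)_\#f$. By (4), its marginal on $U_a$ is

$$\pi_a(b+L+\xi_a)_\#(\phi_a)_\#f. \tag{5}$$

Each piece we start from is either *anchored* at one index $a$, with $\xi_c=0$ for all $c\ne a$, or unanchored, with $\boldsymbol\xi=0$. A nonnegative element of $\mathcal A_{[n]}$ is a countable sum of unanchored pieces.

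Let $\mathcal R$ be the class of finite measures that are countable sums of terms $(b+L+\xi)_\#f$. Here $\xi\in\Xi$, $f\ge0$, and $b+L+\xi$ is required to agree with some translate of $G$ on $\{f>0\}$. Every measure in $\mathcal R$ equals $G_\#h$ for some nonnegative $h\in L^1$. The class is closed under countable sums of finite mass and under multiplication by Borel functions with values in $[0,1]$.

The next proposition replaces a measure on parallel planes by a measure in $\mathcal R$, leaving an arbitrarily small remainder.

**Proposition 7.** *Let $r_1,\dots,r_t\in\mathcal R$, let $\mu\in\mathcal A_{[n]}$ be nonnegative, and let $\sigma$ be a countable sum of anchored and unanchored pieces. Suppose that for every $a$:*

- *the pieces anchored at $a$ have total $U_a$-marginal $\pi_ar_a$;*
- *all the other pieces have total $U_a$-marginal $\pi_a\mu$.*

*Then there are countable sums of pieces $\sigma^i$ and measures $\mu^i,r_1^i,\dots,r_t^i\in\mathcal R$ such that*

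$$\pi_a(\mu^i-\sigma^i)=\pi_a(r_a^i-r_a)\qquad\text{for all }a\text{ and }i. \tag{6}$$

*Moreover $\|\mu^i\|\le\|\mu\|$. As $i\to\infty$, we have $\|r_a^i\|\to0$, and $\sigma^i\to\sigma$ and $\mu^i\to\mu$ weakly.*

*Proof.* Write $\mu=\sum_k\mu_k$ with $\mu_k=(b_k+L)_\#h_k$ and $h_k\ge0$.

*Step 1: label the pieces.* Let $\theta_{ak}$ be the density of $\pi_a\mu_k$ with respect to $\pi_a\mu$. Then $\sum_k\theta_{ak}=1$ almost everywhere for $\pi_a\mu$. Split each piece by multiplying it by the functions $y\mapsto\prod_a\theta_{a,k_a}(y_{U_a})$. The product runs over the indices at which the piece is not anchored, and the labels $k_a$ range over all values. Discard pieces of mass zero.

This splitting preserves $\sigma$ and the anchored marginals. The pieces with label $k$ at $a$ have total $U_a$-marginal $\theta_{ak}\pi_a\mu=\pi_a\mu_k$.

Consider one of these pieces, with offset $b$. Its $U_a$-marginal is nonzero and is carried by both $(b+L\mathbb R^d)_{U_a}$ and $(b_k+L\mathbb R^d)_{U_a}$. These parallel planes therefore coincide. So $b_{U_a}=(b_k+Ls)_{U_a}$ for some $s\in\mathbb R^d$, which depends on the piece and on $a$. By (5) and the injectivity of $L_{U_a}$,

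$$\sum_{\text{pieces with label }k\text{ at }a}(s+\phi_a)_\#f=h_k. \tag{7}$$

*Step 2: move onto $G$.* By (R2) and a smooth cutoff, there is $\zeta_k^i\in\Xi$ with $\|\zeta_k^i\|_{C^1}\le1/i$ such that $g_k^i=b_k+L+\zeta_k^i$ agrees on $B_i$ with a translate of $G$. Put

$$\mu^i=\sum_k(g_k^i)_\#(h_k\mathbf 1_{B_i})\in\mathcal R.$$

Then $\|\mu^i\|\le\|\mu\|$, and $\mu^i\to\mu$ weakly.

In every piece, and at every index $a$ that has a label $k$, replace $\xi_a=0$ by $\zeta_k^i(s+\cdot)$. Keep $b$, $f$ and the anchored entry of $\boldsymbol\xi$. Let $\tilde\sigma^i$ be the sum of the resulting pieces. By Proposition 6, $\tilde\sigma^i\to\sigma$ weakly.

By (5), a piece with label $k$ at $a$ now has $U_a$-marginal $\pi_a(g_k^i)_\#(s+\phi_a^i)_\#f$. At an anchored index, the only change in (5) is that $\phi_a$ becomes $\phi_a^i$. Put $\beta_a^i=\pi_a(r_a+\mu^i)$. Using (7), we get

$$\|\pi_a\tilde\sigma^i-\beta_a^i\|\le\sum_{\text{pieces}}\big\|(\phi_a^i)_\#f-(\phi_a)_\#f\big\|+\sum_k\int_{\mathbb R^d\setminus B_i}h_k\,dz. \tag{8}$$

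Each term tends to zero. The terms are bounded by $2\|f\|$ and $\|h_k\|$ respectively, and these bounds are summable. So the right side of (8) tends to zero.

*Step 3: remove the excess.* Let $\chi_a$ be the density of the minimum $\pi_a\tilde\sigma^i\wedge\beta_a^i$ with respect to $\pi_a\tilde\sigma^i$. Obtain $\sigma^i$ by multiplying $\tilde\sigma^i$ by $\prod_a\chi_a(y_{U_a})$. It is a countable sum of pieces, and

$$\pi_a\sigma^i\le\beta_a^i,\qquad\|\tilde\sigma^i-\sigma^i\|\le\sum_a\|\pi_a\tilde\sigma^i-\beta_a^i\|\to0.$$

Let $\psi_a$, with values in $[0,1]$, be the density of $\beta_a^i-\pi_a\sigma^i$ with respect to $\beta_a^i$. Obtain $r_a^i\in\mathcal R$ by multiplying $r_a+\mu^i$ by $\psi_a(y_{U_a})$. Then $\pi_ar_a^i=\beta_a^i-\pi_a\sigma^i$, which is (6). The mass of $r_a^i$ tends to zero by (8) and the last display. ∎

### B.4 Summing the corrections

Fix a small $\eta>0$. We construct countable sums of pieces $\sigma^{(k)}$ and measures $\mu^{(k)},r_a^{(k)}\in\mathcal R$, for $k\ge0$, such that

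$$\pi_a\big(\mu^{(k)}-\sigma^{(k)}\big)=\pi_a\big(r_a^{(k)}-r_a^{(k-1)}\big),\qquad\|r_a^{(k)}\|\le\eta2^{-k}, \tag{9}$$

where $r_a^{(-1)}=0$.

**The first stage.** Let $f_0$ be a probability density supported on $\{z:|Lz|\le1/4\}$, and put

$$\nu=2^{1-n}\sum_{v\in\{0,1\}^n}(-1)^{v_1+\dots+v_n}(2v+L)_\#f_0.$$

Each $U_a$ omits a coordinate, and flipping that coordinate of $v$ shows that $\pi_a\nu=0$. Let $K_0$ be the union of the closed balls of radius $1/2$ about the points $2v$ with $v$ of even weight. Define $K_1$ in the same way for odd weight. These sets are at distance $1$. The positive and negative parts $\nu^+$ and $\nu^-$ are probability measures carried by the interiors of $K_0$ and $K_1$.

Apply Proposition 7 with $\sigma=\nu^+$, $\mu=\nu^-$, all $r_a=0$ and no anchored pieces. For large $i$, we obtain (9) for $k=0$, together with

$$\sigma^{(0)}(K_0)\ge1-\eta,\qquad\mu^{(0)}(K_1)\ge1-\eta,\qquad\|\mu^{(0)}\|\le1.$$

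**Later stages.** Let $k\ge1$ and write $r_a=r_a^{(k-1)}$. Summing (9) over the earlier stages shows that the measures $\pi_ar_a$ are marginals of a single signed measure. They are therefore consistent.

For each $a$ and each term $(b+L+\xi)_\#f$ of $r_a$, form a piece anchored at $a$. Give it offset $b$, entry $\xi_a=\xi$, and weight $(\phi_a^{-1})_\#f$. By (5), the pieces anchored at $a$ have total $U_a$-marginal $\pi_ar_a$.

Let $\sigma'$ be the sum of all these pieces, and let $\alpha_a$ be the total $U_a$-marginal of those not anchored at $a$. Those pieces have $\xi_a=0$, so $\alpha_a\in\mathcal A_{U_a}$. Also $\|\alpha_a\|\le t\eta2^{1-k}$. Since $\alpha_a=\pi_a\sigma'-\pi_ar_a$, the measures $\alpha_a$ are consistent.

By Proposition 5 there is $\nu\in\mathcal A_{[n]}$ with $\pi_a\nu=-\alpha_a$ and $\|\nu\|\le Ct\eta2^{1-k}$. Thus $\alpha_a+\pi_a\nu^+=\pi_a\nu^-$. The hypotheses of Proposition 7 therefore hold with $\sigma=\sigma'+\nu^+$ and $\mu=\nu^-$, where the pieces of $\nu^+$ are unanchored. For large $i$ we obtain (9), with

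$$\|\mu^{(k)}\|\le Ct\eta2^{1-k},\qquad\|\sigma^{(k)}\|\le\|\mu^{(k)}\|+\eta2^{1-k}.$$

The second bound follows by comparing total masses in (9).

**The limit.** The series $\bar\mu=\sum_k\mu^{(k)}$ and $\bar\sigma=\sum_k\sigma^{(k)}$ converge in norm. Equation (9) telescopes, so $\pi_a\bar\mu=\pi_a\bar\sigma$ for every $a$. The common mass $Z$ of the two measures lies between $1-\eta$ and $1+2Ct\eta$.

Since $\bar\mu\in\mathcal R$, we have $\bar\mu/Z=G_\#\rho$ for a probability density $\rho$. Put $p=\bar\sigma/Z$. Property 1 holds because every mask lies in some $U_a$. Both $p(K_0)$ and $G_\#\rho(K_1)$ are at least $(1-\eta)/(1+2Ct\eta)$, which gives property 2 for small $\eta$. Property 3 holds because $p$ is a countable sum of pieces. ∎

## C Proof of Corollary 1

If $d<d^*$, Theorem 1 gives $C=1$. Suppose $d\ge d^*$, and take $\rho$ and $p$ from Theorem 2 with $\varepsilon=1/4$. For $k\ge1$, let $\rho_k=\min(\rho,k\gamma)$ and

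$$p_k=G_\#\gamma+\frac1k\big(\|\rho_k\|\,p-G_\#\rho_k\big).$$

This is a probability measure because $\rho_k\le k\gamma$. Since $\gamma$ is positive, $\rho_k\to\rho$ in $L^1$. Hence $k(p_k-G_\#\gamma)$ converges in norm to $p-G_\#\rho$. This limit is nonzero, and its marginal on every mask is zero. Multiplying the proposed inequality for $p_k$ by $k$ and letting $k\to\infty$ rules out every finite $C$. ∎

## D Proof of Theorem 3

Every overlap is proportional to the number of channels, so assume $c=1$. Put

$$M=N-w+1,\qquad\theta=\frac{N+w}{N-w+2}=1+\frac{2(w-1)}{M+1}.$$

Index the squares by their top left corners in $[M]^2$. For nonempty $I\subseteq[M]^2$, let $W(I)$ be the union of the corresponding squares. We claim that

$$|W(I)|\ge w^2+\theta(|I|-1), \tag{10}$$

with equality for $I=[M]^2$.

Suppose $I$ meets $a$ rows and $b$ columns. Extend each point of $I$ to a horizontal segment of length $w$. Each of the $a$ rows gains at least $w-1$ points, and the resulting set meets at least $b+w-1$ columns. Extending vertically adds at least $w-1$ points in each of these columns. Therefore

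$$|W(I)|\ge|I|+(w-1)(a+b+w-1)=w^2+(|I|-1)+(w-1)(a+b-2).$$

Since $|I|\le ab$ and $a,b\le M$,

$$2(|I|-1)\le(a-1)(b+1)+(b-1)(a+1)\le(M+1)(a+b-2).$$

These two inequalities give (10). Equality for $I=[M]^2$ is the identity $N^2=w^2+\theta(M^2-1)$.

For the upper bound on $d^*$, partition any covering family $I$ into single squares. By (10), the overlap is

$$|I|w^2-|W(I)|\le(|I|-1)(w^2-\theta).$$

For the lower bound, take the family of all squares and any partition $I_1,\dots,I_s$ of it. By (10) and its equality case, the overlap is

$$\sum_{k=1}^s|W(I_k)|-N^2\ \ge\ sw^2+\theta(M^2-s)-w^2-\theta(M^2-1)=(s-1)(w^2-\theta).$$

Hence $d^*=w^2-\theta$. ∎
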